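\documentclass{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\gw}{\mathsf{GW}}
\newcommand{\dirfix}{\mathsf{DirFix}}
\newcommand{\fix}{\mathsf{Fix}}
\newcommand{\ufix}{\mathsf{UFix}}
\newcommand{\bnd}{\mathsf{Bnd}}
\newcommand{\ubnd}{\mathsf{UBnd}}
\newcommand{\dirbnd}{\mathsf{DirBnd}}
\newcommand{\udirbnd}{\mathsf{UDirBnd}}
\newcommand{\cl}{\mathsf{Cl}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\win}{\mathsf{Win}}
\newcommand{\pre}{\mathsf{Pre}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\skp}{\mathsf{skip}}
\newcommand{\A}{\mathcal{A}}

\title{Bounded Windows in the Fog:\\ From the Halting Problem to True Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
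Window mean-payoff objectives require losses to be recovered within a window of bounded length. Under partial observation, these games are decidable when the window size is given. They are undecidable for the four \emph{bounded} objectives, in which the size may depend on the play. We ask whether the size can always be chosen before the play starts, and how undecidable the four problems are. For the two prefix-independent objectives the size can be chosen in advance. Hence finite memory suffices, and the problems are equivalent to the halting problem. For the two direct objectives it cannot, and the problems are many-one equivalent to true first-order arithmetic when observations may be arbitrarily large. Moreover, for every $n$ there is a direct game that the first player wins, but not with any strategy computable from the $n$-th Turing jump.
\end{abstract}

\section{Introduction}

In a \emph{mean-payoff game}~\cite{em79}, Eve and Adam build an infinite path in a weighted graph, and Eve wants its long-run average weight to be non-negative. If Eve has only \emph{partial observation} of the current state, the winner cannot be computed~\cite{ddgrt10,hppr}.

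\emph{Window objectives}~\cite{cdrr} replace the long-run average by a local requirement. A window opens at each position and closes once the weight accumulated since that position is non-negative. Windows should close within $\ell$ steps, either from the start of the play (the \emph{direct} objectives) or from some point on (the \emph{prefix-independent} ones). Hunter, P\'erez and Raskin~\cite{hpr} studied these objectives under partial observation and solved the games in which $\ell$ is given. They also defined four \emph{bounded} objectives, in which $\ell$ is existentially quantified. Two are direct ($\dirbnd$, $\udirbnd$) and two are prefix-independent ($\bnd$, $\ubnd$). The letter $\mathsf U$ indicates that the bounds are shared by all paths that agree with what Eve has observed. A single reduction in~\cite{hpr} shows that all four are undecidable.

In all four definitions, $\ell$ is chosen \emph{after} the play. This raises a question: can a winning Eve announce the window size in advance? If so, she has a finite-state controller, and trying $\ell=1,2,\dots$ will find it. If not, one would like to know how far the problem is from being semi-decidable. We answer both questions, for deterministic strategies that must win on every play. Our contributions are as follows.
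\begin{itemize}
\item First, the prefix-independent objectives \emph{collapse}: Eve wins $\bnd$ or $\ubnd$ if and only if she wins the corresponding fixed objective for some window size (Theorem~\ref{thm:collapse}). So finite memory suffices, and both problems are $\Sigma^0_1$-complete (Corollary~\ref{cor:re}).
\item Second, the direct objectives do not collapse. Every sentence of first-order arithmetic can be translated into a $\dirbnd$ or $\udirbnd$ game with three actions and weights in $\{-1,0,1\}$ (Theorem~\ref{thm:lower}). Conversely, every such game, with any actions and weights, can be translated into a sentence. Both problems are therefore many-one equivalent to true arithmetic (Theorem~\ref{thm:arith}). The hardness needs observations of unbounded size: for each fixed size, the problems lie at a fixed level of the arithmetical hierarchy.
\item Finally, the strategies needed for the direct objectives can be arbitrarily high in that hierarchy (Theorem~\ref{thm:strat}).
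\end{itemize}
A direct objective adds just one demand to its prefix-independent version, namely that every window closes eventually (Lemma~\ref{lem:rel}). That demand accounts for the whole distance between the halting problem and true arithmetic.

\paragraph*{Related work.}
With perfect information, the bounded window problem is in $\mathsf{NP}\cap\mathsf{coNP}$, and a pseudo-polynomial window size suffices~\cite{cdrr}. The closest analogue of Theorem~\ref{thm:collapse} is the collapse theorem of Chatterjee and Fijalkow for pushdown $\omega B$-games~\cite{cf13}. It concerns perfect information and counters that are incremented or reset. For the four problems studied here, we know of no earlier result beyond undecidability.

We borrow several ideas. The fixpoint in Lemma~\ref{lem:fix} adapts the recursion for Rabin games~\cite{pp06}, and our list of subsets follows McNaughton's determinization~\cite{mcn66}. Upward-closed sets are a standard tool for monotonic games~\cite{abo08}. The lower bound implements a version of Tarski's game in which players may retract moves, in the spirit of~\cite{bch10}. It also draws on budget arguments for unreliable counters~\cite{mayr03} and on the encoding of polynomials by weighted automata~\cite{krob94}. Theorem~\ref{thm:strat} uses the locking sequences of Blum and Blum~\cite{bb75}.

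\section{Preliminaries}

\paragraph*{Weighted game arenas.}
We use the model of~\cite{hpr}. A \emph{weighted game arena} (WGA) $G=\langle Q,q_I,\Sigma,\Delta,w,Obs\rangle$ has finite sets of states $Q$ and actions $\Sigma$, an initial state $q_I$, transitions $\Delta\subseteq Q\times\Sigma\times Q$, and weights $w:\Delta\to\mathbb Z$. The \emph{observations} $Obs$ form a partition of $Q$ with $\{q_I\}\in Obs$. Every state has a successor for every action. We write $\post_\sigma(R)$ for the set of $\sigma$-successors of $R\subseteq Q$.

\paragraph*{Plays and strategies.}
A \emph{concrete path} $\pi=q_0\sigma_0q_1\dots$ follows transitions of $\Delta$. We write $\pi[i]=q_i$, $\pi[i..j]$ for the segment from $q_i$ to $q_j$, and $w(\pi[i..j])$ for its total weight. For a sequence $\psi=o_0\sigma_0o_1\dots$ of observations and actions, $\gamma(\psi)$ is the set of its \emph{concretizations}: the concrete paths with the same actions and with $q_i\in o_i$ for all $i$. A \emph{play} is an infinite such sequence with $o_0=\{q_I\}$ and $\gamma(\psi)\ne\emptyset$. A strategy for Eve maps play prefixes to actions. It \emph{wins} an objective, that is, a set of plays, if all plays consistent with it belong to that set.

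\paragraph*{Arithmetic.}
\emph{True arithmetic} is the set of first-order sentences that hold in $(\N,0,1,+,\times)$. We write $X'$ for the Turing jump of $X$ and $\emptyset^{(n)}$ for the $n$-th jump of $\emptyset$. See~\cite{rogers} for these notions and for the classes $\Sigma^0_n$ and $\Pi^0_n$.

\section{Window Mean-payoff Objectives}

The window opened at position $i$ of $\pi$ \emph{closes} at the first $n>i$ with $w(\pi[i..n])\ge0$. We write $\pi\in\gw(i,\ell)$ if it closes by position $i+\ell$. Otherwise $\pi[i..i+\ell]$ is an \emph{$\ell$-violation}: a path of $\ell$ transitions whose non-empty prefixes all have negative weight. As in~\cite{hpr}, the threshold is $0$ without loss of generality. With $\pi$ ranging over $\gamma(\psi)$ and $\ell\ge1$, the objectives are
\begin{align*}
\dirfix(\ell)&=\{\psi\mid\forall\pi\,\forall j:\pi\in\gw(j,\ell)\},&
\udirbnd&=\textstyle\bigcup_\ell\dirfix(\ell),\\
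\ufix(\ell)&=\{\psi\mid\exists i\,\forall\pi\,\forall j\ge i:\pi\in\gw(j,\ell)\},&
\ubnd&=\textstyle\bigcup_\ell\ufix(\ell),\\
\fix(\ell)&=\{\psi\mid\forall\pi\,\exists i\,\forall j\ge i:\pi\in\gw(j,\ell)\},\\
\dirbnd&=\{\psi\mid\forall\pi\,\exists\ell\,\forall j:\pi\in\gw(j,\ell)\},\\
\bnd&=\{\psi\mid\forall\pi\,\exists\ell\,\exists i\,\forall j\ge i:\pi\in\gw(j,\ell)\}.
\end{align*}

\subsection{Relations among objectives}

Clearly $\udirbnd\subseteq\dirbnd$. Let $\cl$ be the set of plays in which every window of every concretization closes.

\begin{lemma}\label{lem:rel}
$\dirbnd=\bnd\cap\cl$ and $\udirbnd=\ubnd\cap\cl$.
\end{lemma}
\begin{proof}
The inclusions from left to right are immediate. Let $\psi\in\cl$ and fix a position $j$. By K\"onig's lemma there is an $\ell_j$ such that all concretizations of $\psi$ are in $\gw(j,\ell_j)$. So the finitely many positions exempted by $\bnd$ or $\ubnd$ can be covered by enlarging $\ell$.
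\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
From a sentence $\varphi$ of arithmetic one can compute a WGA $G_\varphi$, with three actions and weights in $\{-1,0,1\}$, such that Eve wins $\udirbnd$ if $\varphi$ is true, and does not win $\dirbnd$ if $\varphi$ is false.
\end{theorem}

In $G_\varphi$, Eve repeatedly writes down values for the variables of $\varphi$, and Adam requests changes to the universal ones. Windows can force a value to be large enough, but they cannot directly stop Eve from overshooting. We therefore let Adam correct an overshoot and charge the correction to a further variable, which Eve must keep bounded.

\paragraph*{Normal form.}
We may assume that $\varphi=Q_1x_1\dots Q_kx_k\,\Gamma(x_1,\dots,x_k)$, where:
\begin{enumerate}
\item $\Gamma$ is a conjunction of inequalities $E\le E'$, each side being a possibly empty sum of distinct terms among $1$, $x_j$ and $x_j^2$;
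\item each universal variable $x_i$ is followed by an existential variable $x_{i+1}$ that does not occur in $\Gamma$. We call it a \emph{dummy}.
\end{enumerate}
Indeed, over $\N$ a quantifier-free formula is equivalent to an existentially quantified polynomial equation. Naming subterms and copying variables with further innermost existential quantifiers leaves equations of the forms $x=0$, $x=1$, $x=y$, $x+y=z$ and $xy=z$, each on distinct variables. Replace the last by $u=x+y$, $z'=z$ and $u^2=x^2+y^2+z+z'$, with $u,z'$ fresh. Then split equations into inequalities and insert the dummies.

\paragraph*{Rounds and moves.}
Eve's actions are $a,b,\#$. In a \emph{round} she writes a word $u=v_1\#v_2\#\dots v_k\#$ with $v_j\in\{a,b\}^*$. A \emph{block} of $v_j$ is the maximal, possibly empty, run of $a$'s that follows an occurrence of $b$. Let $x_j(u)$ be the number of blocks of $v_j$, let $z_j(u)$ be their total length, and let $\beta_j(u)$ be the set of their lengths.

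After each round Adam chooses a \emph{move}. Each move has a \emph{depth} and a list of \emph{comparisons} $M\preceq M'$. A comparison \emph{holds} if every value of $M$ in the round before the move is at most every value of $M'$ in the round after it. The moves are the following, where $i$ ranges over the universal indices.
\begin{center}
\begin{tabular}{lll}
move & depth & comparisons\\\hline
$\inc_i$ & $i$ & $x_j\preceq x_j$ for $j<i$;\quad $x_i+1\preceq x_i$\\
$\dec_i$ & $i+1$ & $x_j\preceq x_j$ for $j<i$;\quad $x_i\preceq x_i+1$;\quad $x_i+x_{i+1}\preceq x_{i+1}$\\
$\skp$ & $k$ & $x_j\preceq x_j$,\quad $\beta_j\preceq x_j$,\quad $x_j\preceq\beta_j$ for all $j$;\\
&& $E\preceq E'$ for each conjunct of $\Gamma$, with $z_j$ in place of $x_j^2$
\end{tabular}
\end{center}

Each side $M$ of a comparison is computed by a \emph{meter}: a finite automaton with weights in $\{0,1\}$ whose accepting runs on $u$ have as weights exactly the values of $M$. The terms $1$, $x_j$ and $z_j$ count disjoint sets of letters (for $1$, take the last $\#$), so sums of distinct terms have deterministic meters. The meter for $\beta_j$ guesses one block of $v_j$ and counts its letters.

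\paragraph*{The arena.}
We first describe a weighted automaton $\mathcal N$ that reads actions and moves. It has two sinks, $\bot$ and $\top$, which loop on all letters with weights $0$ and $1$ respectively. Unspecified weights are $0$, and missing transitions lead to $\top$. The initial state is a \emph{hub}, which loops on all letters. On any move, the hub may also enter any of the following gadgets.
\begin{itemize}
\item The \emph{timer} is a single state, entered with weight $-1$, that loops on $a,b,\#$.
\item There is a \emph{comparator} for each move $m$ and each of its comparisons $M\preceq M'$. It runs the meter $M$ with negated weights. From an accepting state, on reading $m$, it starts the meter $M'$. From an accepting state of $M'$, on reading any move, it goes to $\bot$.
\item There is a deterministic \emph{watcher} for each existential index $j$. If $v_j$ contains a $b$, it gives weight $-1$ to the first one and weight $1$ to the $\#$ that ends $v_j$. On a move of depth at least $j$ it restarts. On other moves it goes to $\top$.
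\end{itemize}

The states of $G_\varphi$ are $q_I$, $\bot$, $\top$ and the pairs $(c,h)$. Here $h$ is a non-sink state of $\mathcal N$, and $c$ is either an index in $\{1,\dots,k\}$ or a move. Eve observes only $c$, while $q_I$, $\bot$ and $\top$ form singleton observations. The transitions are as follows.
\begin{itemize}
\item If $c$ is an index, $\mathcal N$ reads Eve's action. The letters $a,b$ leave $c$ unchanged. The letter $\#$ changes $c$ to $c+1$ if $c<k$, and to an arbitrary move if $c=k$.
\item If $c$ is a move, Eve's action is ignored, $\mathcal N$ reads $c$, and $c$ becomes $1$.
\end{itemize}
Weights are those of $\mathcal N$. When $\mathcal N$ enters a sink, $G_\varphi$ enters the same sink and stays there with the same loop weight. The state $q_I$ behaves like $(\skp,\text{hub})$.

Call a play \emph{proper} if it observes no sink. In a proper play, $\mathcal N$ reads a word $\skp\,u_0m_0u_1m_1\dots$, in which a last round may go on forever. The concretizations are the runs of $\mathcal N$ on that word that avoid the sinks. Since the hub is always available, every choice of moves gives a proper play. Consider these conditions on a proper play.
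\begin{enumerate}
\item[(C1)] Every round is finite.
\item[(C2)] For all $t$, the comparisons of $m_t$ hold between $u_t$ and $u_{t+1}$.
\item[(C3)] If $j$ is existential and all but finitely many moves have depth at least $j$, then $x_j(u_t)$ is bounded.
\end{enumerate}
Let (C3$^+$) be (C3) with the length of $v_j$ in place of $x_j$.

\begin{lemma}\label{lem:arena}
Let $\lambda$ be a strategy for Eve in $G_\varphi$.
\begin{enumerate}
\item If $\lambda$ wins $\dirbnd$, then all proper plays consistent with $\lambda$ satisfy (C1), (C2) and (C3).
\item If all proper plays consistent with $\lambda$ satisfy (C1), (C2) and (C3$^+$), then $\lambda$ wins $\udirbnd$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If a round is infinite, the run that enters the timer just before it has a window that never closes.

Suppose a comparison fails, with values $r>r'$. Some run of its comparator collects non-positive weights totalling $-r$, then non-negative weights totalling $r'$, and then enters $\bot$. This run is a concretization of a play consistent with $\lambda$, namely the one that follows the proper play until $\bot$ is observed. The window opened at its first negative weight never closes.

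Under the hypothesis of (C3), a run that enters watcher $j$ late enough stays there forever. In each later round $t$ with $x_j(u_t)>0$, it contains an $x_j(u_t)$-violation. So these numbers are bounded.

(2) Consider first a proper play. By (C1), runs through the timer or a comparator reach a sink, so they are not concretizations. Thus a concretization either stays in the hub or moves to a watcher $j$ and stays there. In the latter case almost all moves have depth at least $j$. Windows of watcher $j$ close within $|v_j|+1$ steps, so (C3$^+$) gives one bound for all concretizations.

Now consider a play that reaches a sink. It has finitely many concretizations, and windows opened in the sink close at once. It therefore suffices that all other windows close. For $\top$ this is clear. A path to $\bot$ passes through one comparator, where it collects $-r$ and then $r'$ as above. The part of the play before the sink extends to a proper play consistent with $\lambda$, so $r\le r'$ by (C2). Hence all windows on the path close.
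\end{proof}

Let $n\le k$, and let functions $g_i:\N^{i-1}\to\N$ be given for the universal $i\le n$. Adam \emph{steers up to $n$} if he answers a round with values $x_1,\dots,x_k$ as follows. If $x_i\ne g_i(x_1,\dots,x_{i-1})$ for some universal $i\le n$, he takes the least such $i$. He plays $\inc_i$ if $x_i$ is too small and $\dec_i$ if it is too large. If there is no such $i$, he plays any move other than the $\inc_i$ and $\dec_i$ with $i\le n$.

\begin{lemma}\label{lem:steer}
Suppose that a proper play satisfies (C1), (C2) and (C3), and that Adam steers up to $n$ from some round on. Then $x_1,\dots,x_n$ are eventually constant, and their final values satisfy $x_i=g_i(x_1,\dots,x_{i-1})$ for all universal $i\le n$. If $n=k$, the final values also satisfy $\Gamma$.
\end{lemma}
\begin{proof}
We show by induction on $j\le n$ that $x_1,\dots,x_j$ are eventually constant and that the moves $\inc_i,\dec_i$ with $i\le j$ occur finitely often. Assume this for $j-1$, and discard the rounds before it takes effect and before steering starts.

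Let $j$ be existential. Every remaining move has depth at least $j$ and imposes $x_j\preceq x_j$. So $x_j$ is non-decreasing. It is bounded by (C3), and hence eventually constant.

Let $j$ be universal, and let $g$ be the constant value of $g_j(x_1,\dots,x_{j-1})$. While $x_j<g$, Adam plays $\inc_j$ and $x_j$ increases. Once $x_j\ge g$, this remains true, because only $\dec_j$ allows a decrease, by at most one, and it is played only when $x_j>g$. So $\inc_j$ occurs finitely often. After its last occurrence, all moves have depth at least $j+1$ and keep $x_{j+1}$ non-decreasing. Each $\dec_j$ increases $x_{j+1}$ by at least $x_j\ge1$. By (C3), $\dec_j$ occurs finitely often. So eventually $x_j=g$.

If $n=k$, Adam eventually plays only $\skp$. In each late round, every block of $v_j$ has length at most $x_j$, by comparison with the next round, and at least $x_j$, by comparison with the previous one. Hence $z_j=x_j^2$ in all late rounds, and the comparisons $E\preceq E'$ give $\Gamma$.
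\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\varphi$ is false, there are functions $g_i$ such that $\Gamma$ fails whenever $x_i=g_i(x_1,\dots,x_{i-1})$ for all universal $i$. Let Adam steer up to $k$ with these functions. By Lemmas~\ref{lem:arena} and~\ref{lem:steer}, no strategy wins $\dirbnd$.

If $\varphi$ is true, fix Skolem functions that give each non-dummy existential variable in terms of the preceding universal ones. Eve stores values for the universal and dummy variables, initially $0$. After $\inc_i$ she adds $1$ to $x_i$. After $\dec_i$ she adds $x_i$ to $x_{i+1}$ and then replaces $x_i$ by $\max(0,x_i-1)$. In each round she obtains the other variables from the Skolem functions and writes $v_j=(ba^{x_j})^{x_j}$.

Condition (C1) is clear. So is (C2), since $\Gamma$ holds in every round, $\skp$ changes nothing, and $\inc_i,\dec_i$ leave $x_1,\dots,x_{i-1}$ unchanged. For (C3$^+$), let $j$ be existential and suppose that all moves from some round on have depth at least $j$. If $x_j$ is not a dummy, then $x_{j-1}$ is not universal, so these moves leave $x_1,\dots,x_j$ unchanged. If $x_j$ is a dummy, then among these moves only $\dec_{j-1}$ changes $x_{j-1}$ or $x_j$. It does so only until $x_{j-1}$ reaches $0$. In both cases $v_j$ is eventually constant, and Lemma~\ref{lem:arena} applies.
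\end{proof}

In particular, the direct objectives do not collapse. If $\varphi$ is true and has a universal quantifier, Eve wins $\udirbnd$ in $G_\varphi$ but wins $\dirfix(\ell)$ for no $\ell$. Indeed, Adam can use $\inc_i$ to force a round longer than $\ell$, and then let the timer run into $\top$. Much more is true.

\begin{theorem}\label{thm:strat}
For every arithmetical set $A\subseteq\N$ there is a WGA in which Eve wins $\udirbnd$, and in which every strategy $\lambda$ that wins $\dirbnd$ satisfies $A\le_T\lambda'$. For $A=\emptyset^{(n+2)}$, no such strategy is computable from $\emptyset^{(n)}$.
\end{theorem}

The proof is in Appendix~\ref{app:strat}.

\section{Fixing the window in $\bnd$ and $\ubnd$ games}

\begin{theorem}\label{thm:collapse}
In every WGA, Eve wins $\bnd$ if and only if she wins $\fix(\ell)$ for some $\ell$. She wins $\ubnd$ if and only if she wins $\ufix(\ell)$ for some $\ell$.
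\end{theorem}

The observers built in~\cite{hpr} for fixed objectives grow with $\ell$. We instead use one finite arena for all window sizes and put the dependence on $\ell$ into the winning condition. We allow counters in this arena because Section~\ref{sec:arith} needs them.

\subsection{Games with graded Rabin pairs}

A \emph{counter arena} $\A$ consists of a finite set $S$ of \emph{controls}, a finite set of actions, a non-empty set $\mathsf{next}(s,\sigma)\subseteq S$ for each control and action, and monotone computable maps $U_{s,s'}:\N^d\to\N^d$. Its set of positions is $V=S\times\N^d$. From $(s,\xi)$, Eve picks $\sigma$, Adam picks $s'\in\mathsf{next}(s,\sigma)$, and the play moves to $(s',U_{s,s'}(\xi))$. Both players see everything. Let $\pre(X)$ be the set of positions at which every action has a successor in $X$.

A \emph{pair} $p=(K,(F_\ell)_{\ell\ge1})$ consists of a set $K\subseteq V$ and regular languages $F_1\supseteq F_2\supseteq\cdots$ over $S$ whose words have length at least two. Let $L\in\{1,2,\dots,\infty\}$. The variable $\ell$ always denotes a positive integer. A play \emph{satisfies $p$ at level $L$} if it visits $K$ finitely often and, for all $\ell\le L$, every suffix of its sequence of controls has a factor in $F_\ell$.

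For a finite family $P$ of pairs and sets $T,Z\subseteq V$, let $\Omega^L(P,T,Z)$ be the set of plays that either
\begin{itemize}
\item reach $T$, with all earlier positions in $Z$, or
\item stay in $Z$ forever and satisfy some pair of $P$ at level $L$.
\end{itemize}
Let $\win^L_\A(P,T,Z)$ be the set of positions from which \emph{Adam} can force $\Omega^L(P,T,Z)$.

For $p=(K,(F_\ell)_\ell)\in P$, let $D_{p,\ell}$ be a complete deterministic automaton for $S^*F_\ell S^*$. The product $\A\otimes D_{p,\ell}$ is the counter arena in which this automaton reads the controls. Sets and pairs are lifted to it by inverse projection. Let $\iota(v)$ be the position over $v$ at which the automaton has read only the control of $v$; it is not accepting. Let $Y^{\rm acc}$ be the set of accepting positions over $Y\subseteq V$. Define
\[
H^L_{p,\ell}(X,Y)=\bigl\{v\in V \bigm| \iota(v)\in\win^L_{\A\otimes D_{p,\ell}}(P\setminus\{p\},\,X\cup Y^{\rm acc},\,Z\setminus K)\bigr\}.
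\]
This set is monotone in $X$ and $Y$, and its definition involves one pair fewer. We write $\mu$ and $\nu$ for least and greatest fixpoints.

\begin{lemma}\label{lem:fix}
$\win^L_\A(P,T,Z)=\mu X.\Phi^L(X)$, where
\[
\Phi^L(X)=T\;\cup\;(Z\cap\pre(X))\;\cup\;\bigcup_{p\in P}\nu Y.\bigcap_{\ell\le L}H^L_{p,\ell}(X,Y).
\]
From every other position, Eve has a strategy that avoids $\Omega^L(P,T,Z)$.
\end{lemma}

The proof is in Appendix~\ref{app:fix}.

\begin{lemma}\label{lem:stab}
If $d=0$, then $\win^L_\A(P,T,Z)=\win^\infty_\A(P,T,Z)$ for all large enough finite $L$.
\end{lemma}
\begin{proof}
We use induction on $|P|$, for all finite arenas at once. Fix $p,X,Y$ and let $J^L=\bigcap_{\ell\le L}H^L_{p,\ell}(X,Y)$. Raising the level makes Adam's objective harder, so $J^L\supseteq J^\infty$. If $v\notin J^\infty$, then $v\notin H^\infty_{p,\ell}(X,Y)$ for some $\ell$. The induction hypothesis for the finite arena $\A\otimes D_{p,\ell}$ gives $v\notin H^L_{p,\ell}(X,Y)$ for all large $L$, and so $v\notin J^L$ for all large $L$.

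There are finitely many choices of $v,p,X,Y$. Hence $\Phi^L=\Phi^\infty$ for all large $L$, and Lemma~\ref{lem:fix} concludes. For $P=\emptyset$ the two operators are equal from the outset.
\end{proof}

\subsection{One arena for all window sizes}

Fix a WGA $G$ whose observations have at most $\kappa$ states. We build an arena $\A_G$ with $d=0$. A control records:
\begin{itemize}
\item a non-empty subset $B$ of an observation, called the \emph{belief};
\item a list $R_1,R_2,\dots$ of distinct non-empty subsets of $B$, with the convention that $R_i=\emptyset$ beyond its end;
\item the last action, and a number $e<2^\kappa$.
\end{itemize}
Initially $B=\{q_I\}$, the list is $(\{q_I\})$, $e=0$, and the action is arbitrary.

When Eve plays $\sigma$, Adam picks an observation $o$ such that $B'=\post_\sigma(B)\cap o$ is non-empty. To update the list, replace each $R_i$ by $\post_\sigma(R_i)\cap o$ and append the singletons of $B'$ in a fixed order. Then delete the empty sets and all sets equal to an earlier one. The new $e$ is the length of the longest prefix of the old list in which no entry was deleted. Thus $e\ge i$ implies $R'_i=\post_\sigma(R_i)\cap o\neq\emptyset$.

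By K\"onig's lemma, the plays of $\A_G$ from its initial position correspond bijectively to the plays of $G$. Eve's strategies correspond accordingly. We write $B(t)$ and $R_i(t)$ for the values at time $t$.

For $1\le i<2^\kappa$, let $K_i$ be the set of controls with $e<i$. A \emph{path along} a word $s_0\dots s_n$ of controls is a concrete path $q_0\sigma_0\dots q_n$ such that each $q_j$ is in the belief of $s_j$ and each $\sigma_j$ is the action recorded in $s_{j+1}$. Let $F_{i,\ell}$ be the set of words $s_0\dots s_n$ with the following property:
\begin{quote}
$R_i(s_n)\ne\emptyset$, and every state of $R_i(s_n)$ ends some path along the word that starts in $R_i(s_0)$ and contains an $\ell$-violation.
\end{quote}
Define $F^{\rm u}_{i,\ell}$ in the same way, but let the paths start anywhere in the belief of $s_0$. These languages decrease with $\ell$. They are effectively regular, because for each end state a finite automaton can guess the path and track the length and weight of the violation. Let $P_G$ consist of the pairs $(K_i,(F_{i,\ell})_\ell)$, and $P^{\rm u}_G$ of the pairs $(K_i,(F^{\rm u}_{i,\ell})_\ell)$. It is convenient to set $\fix(\infty)=\bnd$ and $\ufix(\infty)=\ubnd$.

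\begin{lemma}\label{lem:pairs}
Let $\psi$ be a play and $L\le\infty$. Then $\psi\notin\fix(L)$ if and only if $\psi$ satisfies a pair of $P_G$ at level $L$. Likewise, $\psi\notin\ufix(L)$ if and only if $\psi$ satisfies a pair of $P^{\rm u}_G$ at level $L$.
\end{lemma}
\begin{proof}
Put $\ell_n=\min(n,L)$. For $\pi\in\gamma(\psi)$ and a time $t$, the \emph{cone} of $(\pi,t)$ at time $n\ge t$ is the set of ends of the paths from $\pi[t]$ that agree with $\psi[t..n]$. It contains $\pi[n]$, so it occurs in the list at every time $n\ge t$. Its index in the list never increases. An index $i$ drops whenever one of the first $i$ entries is deleted. So the index is eventually constant, say $i$, and $K_i$ is then visited finitely often. We say that the cone \emph{settles at} $i$.

\emph{First claim.} We have $\psi\notin\fix(L)$ exactly when some concretization $\pi$ has $\ell$-violations at infinitely many positions, for every $\ell\le L$.

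Given such a $\pi$, choose $i$ such that the cone of $(\pi,t)$ settles at $i$ for infinitely many $t$. Then $\pi[r]\in R_i(r)$ for all large $r$. Given such an $r$ and $\ell\le L$, choose $t>r$ such that $\pi[r..t]$ contains an $\ell$-violation and the cone of $(\pi,t)$ settles at $i$. At every large time $r'$, this cone equals $R_i(r')$. The controls from $r$ to $r'$ then form a word of $F_{i,\ell}$. So pair $i$ is satisfied.

Conversely, suppose pair $i$ is satisfied. After the last visit to $K_i$, choose times $r_1<r'_1\le r_2<r'_2\le\cdots$ such that the controls from $r_n$ to $r'_n$ form a word of $F_{i,\ell_n}$. Every state of $R_i(r_{n+1})$ is reachable along $\psi$ from $R_i(r'_n)$, and every state of $R_i(r_1)$ from $q_I$. Working backwards, we obtain for each $N$ a concretization of $\psi[0..r'_N]$ with an $\ell_n$-violation inside $[r_n,r'_n]$ for all $n\le N$. K\"onig's lemma yields one concretization of $\psi$ that does this for all $n$.

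\emph{Second claim.} We have $\psi\notin\ufix(L)$ exactly when, for every $n\ge1$, some concretization $\pi_n$ has an $\ell_n$-violation $\pi_n[r_n..t_n]$ with $r_n\ge n$.

Given these paths, choose $i$ such that the cone of $(\pi_n,t_n)$ settles at $i$ for infinitely many $n$. For each such $n$, the controls from $r_n$ to any large enough time form a word of $F^{\rm u}_{i,\ell_n}$. So pair $i$ is satisfied.

Conversely, suppose pair $i$ is satisfied. Take a factor in $F^{\rm u}_{i,\ell_n}$ from a time $r\ge n$ to a time $r'$, both after the last visit to $K_i$. The set $R_i$ stays non-empty forever, so by K\"onig's lemma some state of $R_i(r')$ has an infinite continuation along $\psi$. That state is reached from $B(r)$ through an $\ell_n$-violation. This gives $\pi_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
By Lemmas~\ref{lem:fix} and~\ref{lem:pairs}, for each $L\le\infty$, Eve wins $\fix(L)$ exactly when the initial position is outside $\win^L_{\A_G}(P_G,\emptyset,V)$. By Lemma~\ref{lem:stab}, this set is the same for $L=\infty$ and for all large finite $L$. Also $\fix(\ell)\subseteq\bnd$ for all $\ell$. The same argument with $P^{\rm u}_G$ treats $\ubnd$.
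\end{proof}

\begin{corollary}\label{cor:re}
If Eve wins $\bnd$ or $\ubnd$, she wins it with finite memory. Deciding whether she wins is $\Sigma^0_1$-complete for each of the two objectives. No computable function of $G$ bounds the window size in Theorem~\ref{thm:collapse}.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:pairs}, $\fix(\ell)$ and $\ufix(\ell)$ are effectively $\omega$-regular conditions on the finite arena $\A_G$. Such games are decidable and are won with finite memory~\cite{bl69}. Theorem~\ref{thm:collapse} then gives finite memory and membership in $\Sigma^0_1$.

For hardness, \cite[Theorem~2]{hpr} gives a many-one reduction to both problems from non-universality of weighted automata, and the halting problem is many-one reduced to the latter in~\cite{abk11}. Finally, a computable bound on the window size would make the problems decidable.
\end{proof}

\section{Defining $\dirbnd$ and $\udirbnd$ games in arithmetic}\label{sec:arith}

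\begin{theorem}\label{thm:arith}
Deciding whether Eve wins $\dirbnd$ in a given WGA is many-one equivalent to true arithmetic, and so is the same problem for $\udirbnd$. For WGAs whose observations have at most $\kappa$ states, both problems are in $\Sigma^0_n$ with $n=2^{\kappa+1}+2$.
\end{theorem}

Hardness is Theorem~\ref{thm:lower}. For the upper bound we express the failure of $\cl$ by one more pair, using counters. The set quantifiers implicit in Lemma~\ref{lem:fix} can then be restricted to sets with finite descriptions.

The \emph{deficit} of a finite concrete path $\chi$ with $n$ transitions is $\max_{i\le n}(-w(\chi[i..n]))\ge0$. A further transition of weight $r$ changes a deficit $\delta$ to $\max(0,\delta-r)$.

All windows of an infinite path close if and only if its prefixes have deficit $0$ infinitely often. Indeed, if the deficit is $0$ at time $n$, all earlier windows have closed. If moreover the window opened at $n$ closes at $n'$, then the deficit is $0$ at $n'$.

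We extend $\A_G$ to an arena $\A_G^+$. In every step, Adam also chooses whether to \emph{mark} the new control. There are two vectors of counters $\xi,\eta\in\N^Q$, initially zero, and the initial control is unmarked. On a step from belief $B$ to belief $B'$ with action $\sigma$, put, for $q\in B'$,
\begin{align*}
\xi'(q)&=\max\bigl(\{0\}\cup\{\xi(q_0)-w(q_0,\sigma,q)\mid q_0\in B,\ (q_0,\sigma,q)\in\Delta\}\bigr),\\
\eta'(q)&=\max\bigl(\{0\}\cup\{\eta(q_0)-w(q_0,\sigma,q)\mid q_0\in B,\ (q_0,\sigma,q)\in\Delta,\ \eta(q_0)>0\}\bigr).
\end{align*}
Both vectors are $0$ outside $B'$. If the new control is marked, we set $\eta'=\xi'$ instead. These updates are monotone. They would not be if $\eta$ were reset automatically on reaching zero, which is why the marks are left to Adam.

By induction on time, $\xi(q)$ is the largest deficit of a concretization of the current prefix that ends in $q$. Similarly, $\eta(q)$ is the largest deficit among those whose deficit has been positive at all times since the last mark, inclusive. It is $0$ if there is no such concretization or there has been no mark.

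Let $p_{\cl}$ be the pair whose set $K$ consists of the positions that are marked or have $\eta=0$, and whose languages contain all words of length at least two.

\begin{lemma}\label{lem:direct}
Eve wins $\dirbnd$ in $G$ if and only if the initial position of $\A_G^+$ is outside $\win^\infty_{\A_G^+}(P_G\cup\{p_{\cl}\},\emptyset,V)$. The same holds for $\udirbnd$, with $P^{\rm u}_G$ in place of $P_G$.
\end{lemma}
\begin{proof}
Suppose a play satisfies $p_{\cl}$. Then it has a last mark, and $\eta$ is non-zero at all late times. By K\"onig's lemma, some concretization has positive deficit forever after that mark. So the underlying play of $G$ is not in $\cl$. By Lemmas~\ref{lem:rel} and~\ref{lem:pairs}, a strategy that wins in $G$ and ignores the marks therefore avoids all pairs.

Conversely, take a strategy that avoids all pairs in $\A^+_G$, as given by Lemma~\ref{lem:fix}. Eve plays it in $G$, pretending that Adam marks the next control exactly when the current $\eta$ is zero. Suppose that some concretization has positive deficit from time $r$ on. After any mark at a time $r'\ge r$, the vector $\eta$ never vanishes, so there is no further mark. Hence there are finitely many marks and $\eta$ is eventually non-zero. This means that $p_{\cl}$ is satisfied, a contradiction. So all resulting plays are in $\cl$, and Lemmas~\ref{lem:rel} and~\ref{lem:pairs} conclude.
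\end{proof}

Order positions by $(s,\xi)\le(s',\xi')$ if $s=s'$ and $\xi\le\xi'$ componentwise. By Dickson's lemma, each upward-closed set of positions is generated by a finite \emph{basis}, which can be coded by a number. Bases of unions and intersections are computable.

Call an instance $(\A,P,T,Z)$ \emph{monotone} if $T$, $Z$ and the complement of the set $K$ of every pair are upward-closed. A \emph{code} for it consists of the finite data of $\A$, bases for these sets, and programs for the maps $U_{s,s'}$ and for the functions $\ell\mapsto D_{p,\ell}$.

\begin{lemma}\label{lem:define}
From $r$ one can compute a $\Pi^0_{2r+2}$ formula $\theta_r(c,v)$ with the following property. Whenever $c$ codes a monotone instance with $r$ pairs, $\theta_r(c,v)$ holds exactly when $v\in\win^\infty_\A(P,T,Z)$.
\end{lemma}
\begin{proof}
In a monotone instance, Adam's winning region is upward-closed. From a larger position he can make the same choices. The controls are then the same and the counters stay at least as large, which preserves membership in $\Omega^\infty$.

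If $X$ and $Y$ are upward-closed, the instance that defines $H^\infty_{p,\ell}(X,Y)$ is monotone and has $r-1$ pairs. A code for it is computable from $c$, $p$, $\ell$ and bases of $X$ and $Y$. In particular, $H^\infty_{p,\ell}(X,Y)$ is upward-closed, and so is $\pre(X)$.

Upward-closed sets are closed under arbitrary unions and intersections. By transfinite iteration, the inner fixpoints of Lemma~\ref{lem:fix} are upward-closed whenever $X$ is, and the outer fixpoint is upward-closed too. So the Knaster--Tarski characterizations remain valid when $X$ and $Y$ range only over upward-closed sets:
\begin{align*}
v\in\nu Y.\textstyle\bigcap_\ell H^\infty_{p,\ell}(X,Y)&\iff\exists Y\,\bigl[v\in Y\wedge\forall v'\in Y\ \forall\ell:\ v'\in H^\infty_{p,\ell}(X,Y)\bigr],\\
v\in\mu X.\Phi^\infty(X)&\iff\forall X\,\bigl[\Phi^\infty(X)\subseteq X\ \to\ v\in X\bigr].
\end{align*}
These are now quantifiers over numbers that code bases.

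Membership in $T$, $Z$, $X$, $Y$ and $\pre(X)$ is decidable. For $r=0$, the second line is therefore $\Pi^0_2$. For $r>0$, membership in $H^\infty_{p,\ell}(X,Y)$ is $\Pi^0_{2r}$, using $\theta_{r-1}$. The first line is then $\Sigma^0_{2r+1}$, the inclusion $\Phi^\infty(X)\subseteq X$ is $\Pi^0_{2r+1}$, and the second line is $\Pi^0_{2r+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
The two instances in Lemma~\ref{lem:direct} are monotone and have $r=2^\kappa$ pairs. From $G$ we compute a code $c$ for the relevant instance, and its initial position $v_I$. Eve wins exactly when the $\Sigma^0_{2r+2}$ sentence $\neg\theta_r(c,v_I)$ is true. The converse reduction is Theorem~\ref{thm:lower}, together with $\udirbnd\subseteq\dirbnd$.
\end{proof}

We do not claim that the level obtained for a fixed $\kappa$ is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:strat}}\label{app:strat}

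Let $\Theta(x_1,x_3)$ be an arithmetical formula saying that either $x_3=1$ and $x_1\in A$, or $x_3=0$ and $x_1\notin A$. Put $\Theta$ in normal form with quantified variables $x_4,\dots,x_k$, and let $\varphi=\forall x_1\exists x_2\exists x_3\,\Theta$. This sentence is true, so Eve wins $\udirbnd$ in $G_\varphi$.

Let $\lambda$ win $\dirbnd$. For $n\in\N$, let $\mathcal T_n$ be the tree of histories $u_0m_0\dots m_{t-1}u_t$ consistent with $\lambda$ in which Adam steers up to $3$, with $g_1=n$. By (C1), this tree has no leaves and is computable from $\lambda$, uniformly in $n$. By Lemmas~\ref{lem:arena} and~\ref{lem:steer}, along each infinite branch the triple $(x_1,x_2,x_3)$ is eventually constant, with $x_1=n$.

Call a history in $\mathcal T_n$ \emph{locking} if the triple has the same value in its last round as in the last round of each of its extensions in $\mathcal T_n$. A locking history exists, since otherwise we could build a branch on which the triple changes infinitely often.

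Let $h$ be locking. Its triple has the form $(n,x_2,x_3)$, and we claim that $\Theta(n,x_3)$ holds. If not, choose functions $g_i$, for the universal $i>3$, that refute $\Theta(n,x_3)$. Let Adam steer up to $k$ after $h$. The resulting branch stays in $\mathcal T_n$, so the triple does not change. By Lemma~\ref{lem:steer}, the final values follow the functions $g_i$ and satisfy $\Gamma$. This contradicts the choice of the $g_i$.

Thus $n\in A$ exactly when $\mathcal T_n$ has a locking history with $x_3=1$, and $n\notin A$ exactly when it has one with $x_3=0$. Being locking is $\Pi^0_1$ relative to $\lambda$. So $A$ and its complement are both $\Sigma^0_2$ relative to $\lambda$, and $A\le_T\lambda'$ by Post's theorem.

Finally, if $A=\emptyset^{(n+2)}$ and $\lambda\le_T\emptyset^{(n)}$, then $\emptyset^{(n+2)}\le_T\emptyset^{(n+1)}$, which is false. \qed

\section{Proof of Lemma~\ref{lem:fix}}\label{app:fix}

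We use induction on $|P|$, for all arenas at once, and omit the superscript $L$. Satisfaction of a pair does not depend on finite prefixes. So prefixing a play of $\Omega=\Omega(P,T,Z)$ with positions of $Z$ gives a play of $\Omega$.

\paragraph*{Adam wins from the fixpoint.}
Let $W$ be his winning region. It suffices to prove $\Phi(W)\subseteq W$. Clearly $T$ and $Z\cap\pre(W)$ are contained in $W$. Let $p=(K,(F_\ell)_\ell)\in P$, and let $Y$ satisfy $Y=\bigcap_{\ell\le L}H_{p,\ell}(W,Y)$.

From a position of $Y$, Adam plays in phases. In phase $n$ he puts $\ell=\min(n,L)$, starts $D_{p,\ell}$ afresh, and follows a strategy witnessing that the current position is in $H_{p,\ell}(W,Y)$. If the play reaches $W$, he switches to a winning strategy. Otherwise, if it reaches $Y^{\rm acc}$, he begins the next phase. Every completed phase takes at least one step, and all positions before a switch lie in $Z\setminus K$.

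If he switches, he wins. If some phase lasts forever, the play stays in $Z$ and satisfies a pair of $P\setminus\{p\}$. If there are infinitely many phases, the play stays in $Z\setminus K$ and phase $n$ contains a factor in $F_{\min(n,L)}$, so $p$ is satisfied. Hence $Y\subseteq W$.

\paragraph*{Eve wins outside the fixpoint.}
Let $X=\mu X.\Phi(X)$ and fix $p=(K,(F_\ell)_\ell)\in P$. We claim that from every $v\notin X$, Eve has a \emph{$p$-strategy}, meaning one under which every play does one of the following.
\begin{enumerate}
\item[(i)] It reaches a position outside $Z\setminus K$, and avoids $X$ up to and including the first such position.
\item[(ii)] It avoids $X$ forever and satisfies no pair of $P$.
\end{enumerate}

Let $Y_0=V$ and $Y_{\alpha+1}=\bigcap_{\ell\le L}H_{p,\ell}(X,Y_\alpha)$, with intersections at limit ordinals. This sequence decreases to the greatest fixpoint, which is contained in $\Phi(X)=X$. So every $v\notin X$ has a \emph{rank} $\alpha$, defined by $v\in Y_\alpha\setminus Y_{\alpha+1}$.

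Choose $\ell\le L$ with $v\notin H_{p,\ell}(X,Y_\alpha)$. By the induction hypothesis, Eve has a strategy from $\iota(v)$ that avoids $\Omega(P\setminus\{p\},X\cup Y_\alpha^{\rm acc},Z\setminus K)$. She follows it while the play is in $Z\setminus K$. Up to and including the first position outside $Z\setminus K$, the play avoids $X\cup Y_\alpha^{\rm acc}$. If $D_{p,\ell}$ accepts before that position, the current position is thus outside both $X$ and $Y_\alpha$. It has smaller rank, and Eve starts again from there.

Ranks are ordinals, so she restarts finitely often. If (i) does not occur, the play stays in $Z\setminus K$ and avoids $X$. After the last restart it has no factor in $F_\ell$, for the last chosen $\ell$, and it satisfies no pair of $P\setminus\{p\}$. This is (ii), and the claim is proved.

Eve now goes through the pairs cyclically, using a $p$-strategy for the current pair $p$. Since $T\subseteq X$, outcome (ii) avoids $\Omega$. So does outcome (i) if the position reached is outside $Z$, whatever happens later. In the remaining case, that position lies in $(Z\cap K)\setminus X$, and hence outside $\pre(X)$. Eve plays an action all of whose successors are outside $X$, and turns to the next pair.

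If she changes pairs infinitely often, the play avoids $T$ and visits the set $K$ of every pair infinitely often. It is therefore not in $\Omega$. If $P=\emptyset$, she simply plays actions that avoid $X$ for as long as the play is in $Z$. \qed

\end{document}
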